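# Generic Global Convergence of Interior Point Methods for a Nonconvex Elliptic Control Problem with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a rational barrier method in function space for a semilinear elliptic model problem in two and three dimensions. The control is distributed, and the pointwise state constraint is inactive on the boundary. We assume no second order condition and nothing else about the active set.

After almost every perturbation of the desired state by a sufficiently large finite number of eigenfunctions, the problem has finitely many KKT points, and a barrier homotopy of finite length leads to one of them. Moreover, every descending sequence of second order stationary points of the barrier problems converges to a strict local minimizer, with error $O(\sqrt\mu)$. For an open and dense set of desired states and source terms in $C\times C^1$, each KKT point is the end of exactly one central path, which can be followed with one Newton step per parameter update.

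**AMS MSC 2020:** 90C51, 49M15, 49K20, 65H20

**Keywords:** interior point methods in function space, state constraints, nonconvex optimal control, genericity

## 1 Introduction

Interior point methods are routinely applied to state constrained control problems with nonlinear equations. Their theory in function space is much weaker for these problems than for convex ones. Convergence to a local minimizer at a known rate is usually tied to a second order condition at a solution that nobody knows in advance. We show for a semilinear model problem that, for generic data, no such hypothesis is needed.

Our starting point is the work of Schiela [17]. For a linear-quadratic problem he obtained strict feasibility by adding a rational term to the logarithmic barrier, and proved that Newton path-following converges with error $O(\sqrt\mu)$. He remarked that the analysis should extend to nonconvex problems under suitable assumptions. We use his barrier for the equation $-\Delta y+\varphi(y)=u+e$ in dimension two or three, with $y\ge0$ and boundary value one. The function $\varphi$ is smooth, and convex and nondecreasing for large arguments. There are no control constraints. We prove three results.

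1. After almost every perturbation of the desired state by sufficiently many eigenfunctions, there are finitely many KKT points. Every descending sequence of second order stationary points of the barrier problems converges to one strict local minimizer, with error $O(\sqrt\mu)$ (Theorem 6.1, Corollary 6.2).
2. For almost every such perturbation, a smooth curve of finite length joins a uniquely solvable start problem to a KKT point (Theorem 6.3).
3. For an open and dense set of data $(y_d,e)\in C\times C^1$, central paths and KKT points correspond one to one for small $\mu$. The Newton matrices have uniformly bounded inverses, and path-following converges as in the convex case (Theorems 6.5 and 6.7).

The main difficulty is that barrier Hessians need not reflect the second order behaviour of the limit problem. Even in finite dimensions, local minimizers of barrier problems can converge to a point that is not a minimizer [12]. There this is excluded generically by treating the finitely many active sets one at a time [21]. Here the active set is a compact set of unknown regularity, and the barrier leaves a curvature term on it.

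We show that this term is determined except at contact points where the state vanishes to third order. A Sard type lemma in terms of capacity shows that, almost surely, such points do not hide negative curvature. A small oscillating source term removes them altogether.

The convex theory was developed further in [16, 18, 19]. Barrier methods for a nonconvex application are studied in [20]. Azmi and De Marchi [3] treat semilinear problems and obtain KKT type limits and complexity bounds for approximate stationarity. Sufficient second order conditions are given in [6], and quadratic growth serves as a hypothesis in the analysis of the multiplier method in [14]. We know of no earlier result for nonconvex state constrained problems in function space that yields a local minimizer and a rate without a hypothesis of this kind.

Several of our tools are classical. These are finite dimensional reduction [2], probability-one homotopies [8], the $H^3$-regularity of the state [11, 7], and the use of subharmonicity for fourth order obstacle problems [5]. Curvature terms are familiar from second order optimality theory [4, 9]. Lemma 5.3 combines a covering argument of Dubovitskiĭ–Sard type (cf. [13]) with Kinnunen's estimate for maximal functions [15].

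Section 2 contains the setting and uniform bounds. Section 3 reduces the nonconvexity to finitely many variables. Section 4 examines the contact set, and Section 5 the limits of barrier Hessians. The convergence theorems follow in Section 6.

## 2 The Model Problem and Uniform Bounds

We consider

$$\min\ \tfrac12\|u\|_{L_2}^2+\tfrac1{2\alpha}\|y-y_d\|_{L_2}^2\quad\text{s.t.}\quad -\Delta y+\varphi(y)=u+e,\quad y|_{\partial\Omega}=1,\quad y\ge0. \tag{1}$$

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and smooth, $\alpha>0$, and $(y_d,e)\in C(\overline\Omega)\times C^1(\overline\Omega)$. The function $\varphi\in C^\infty(\mathbb R)$ is convex and nondecreasing on $[s_0,\infty)$ for some $s_0\ge1$. The order of the barrier is $q\ge7$.

Examples are $\varphi(s)=s^3$, $s^3-\lambda s$ and $\exp s$.

We denote the spatial variable by $t$, the $L_2$ product by $(\cdot,\cdot)$, and the mean over a set $B$ by $\operatorname{avg}_B$. Let $H=H^2(\Omega)\cap H_0^1(\Omega)$ with norm $\|v\|=\|\Delta v\|_{L_2}$. We eliminate $u=-\Delta y+\varphi(y)-e$ and obtain a smooth objective $J$ on $1+H$. Since $y\mapsto u$ is Lipschitz on bounded sets, all error bounds for $y$ below also hold for $u$ in $L_2$. We have

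$$J''(y)[v,v]=\|v\|^2-2(\Delta v,\varphi'(y)v)+\big((\varphi'(y)^2+u\varphi''(y)+\alpha^{-1})v,v\big). \tag{2}$$

As in [17], for $0<\mu\le1$ we set

$$b(y;\mu)=\int_\Omega-\mu\ln y+\frac{\mu^q}{(q-1)y^{q-1}}\,dt,\qquad F(y;\mu)=J(y)+b(y;\mu),$$

with the value $+\infty$ at infeasible points. Because $H^2\subset C^{1/2}$ and $q\ge7$, the functional $b(\cdot;\mu)$ is finite exactly on the open set $\{\min y>0\}$. There it is smooth, with gradient $-m$ and Hessian $V$, where

$$m=\frac\mu y+\frac{\mu^q}{y^q},\qquad V=\frac\mu{y^2}+\frac{q\mu^q}{y^{q+1}},\qquad \nabla m=-V\nabla y. \tag{3}$$

We let $b(\cdot;0)$ be the indicator function of $\{y\ge0\}$.

**Definition 2.2.** A point $y$ is *stationary* for $\mu\in[0,1]$ if $-J'(y)\in\partial b(y;\mu)$. Stationary points for $\mu=0$ are called *KKT points*.

Thus $J'(y)=m$, where for $\mu=0$ the multiplier $m$ is a nonnegative measure on the compact *contact set* $Z=\{y=0\}\subset\Omega$. In very weak form this reads

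$$-\Delta u=m+f,\quad u|_{\partial\Omega}=0,\qquad f:=-\varphi'(y)u-\alpha^{-1}(y-y_d). \tag{4}$$

**Proposition 2.3.** *Let the data range over a set on which $\|y_d\|_{L_2}+\|e\|_{C^1}$ is bounded. There are $R,C,c>0$ such that all stationary points for $\mu\in[0,1]$ satisfy*

$$\|y-1\|\le R,\qquad \|m\|_{M(\overline\Omega)}\le C,\qquad\langle m,y\rangle\le C\mu .$$

*For $\mu>0$ we also have $\|y\|_{H^3}\le C$ and $\min y\ge c\mu^2$.*

*Proof.* Put $\vartheta(s)=(s-1)\varphi'(s)-\varphi(s)$. Testing with $y-1$ gives

$$\|u\|_{L_2}^2+(u,e+\vartheta(y))+\alpha^{-1}(y-y_d,y-1)=\langle m,y-1\rangle\le C-\tfrac12\|m\|_{M(\overline\Omega)}. \tag{5}$$

The last step follows by distinguishing $y\le\frac12$ and $y>\frac12$.

The function $\vartheta_1(s)=\vartheta(\max(s,s_0))-\vartheta(s_0)$ is nonnegative and nondecreasing, and $\vartheta-\vartheta_1$ is bounded on $[0,\infty)$. Either $\vartheta_1=0$ or $\varphi(s)\to\infty$ as $s\to\infty$. Hence

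$$(u,\vartheta_1(y))=\int_\Omega\vartheta_1'(y)|\nabla y|^2+(\varphi(y)-e)\vartheta_1(y)\,dt\ge-C .$$

So (5) bounds $u$ and $m$. As $\varphi$ is bounded below on $[0,\infty)$, we have $-\Delta y\le|u|+C$. Comparison gives $0\le y\le C$, and the state equation gives $\|y-1\|\le R$. For $\mu>0$ we have $my\le\mu(2+m)$, and for $\mu=0$ we have $\langle m,y\rangle=0$.

Let $\mu>0$. Then $u\in H$ by (4), and $\|\nabla u\|_{L_2}^2=(m+f,u)$. The boundary value of $m$ is $\mu+\mu^q$. So (3) yields

$$(m,-\Delta y)=-\int_\Omega V|\nabla y|^2\,dt-(\mu+\mu^q)\int_\Omega\Delta y\,dt\le C .$$

Thus $u$ is bounded in $H^1$, and $y$ is bounded in $H^3\subset C^{1,1/2}$. The Lipschitz bound implies $C\ge\int(\mu/y)^q\,dt\ge c\mu^q(\min y)^{d-q}$. Since $q/(q-d)\le2$, the last claim follows. $\square$

From $m\le Vy$ and the Cauchy–Schwarz inequality we obtain, at stationary points for $\mu>0$,

$$\int_\Omega m|v|\,dt\le C\sqrt\mu\,\Big(\int_\Omega Vv^2\,dt\Big)^{1/2}. \tag{6}$$

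## 3 Reduction to Finitely Many Variables

Fix $(y_d,e)$ and $M>0$. Let $\omega_1,\omega_2,\dots$ be the $L_2$-orthonormal Dirichlet eigenfunctions of $-\Delta$, ordered by eigenvalue, and put $\Pi v=((v,\omega_i))_{i\le n}$. For $p\in\mathbb R^n$ consider the desired state

$$y_d^p=y_d+\alpha\sum_{i=1}^np_i\omega_i .$$

Up to a constant, its objective is $J_p(y)=J(y)-p\cdot\Pi y$.

For $|p|<M$, Proposition 2.3 provides a radius $R$ that does not depend on $n$. Let $\mathcal B=\{\|y-1\|\le R+2\}$. On $\mathcal B$ the last two terms in (2) are bounded by $C\|v\|\|v\|_{L_2}$. Hence there are $\kappa>0$ and $n_0$ such that, on $\mathcal B$ and for $n\ge n_0$,

$$J''(y)[v,v]+\kappa\|v\|_{L_2}^2\ge\tfrac34\|v\|^2,\qquad J''(y)[v,v]+\kappa|\Pi v|^2\ge\tfrac12\|v\|^2. \tag{7}$$

We fix $n\ge n_0$. For $x\in\mathbb R^n$ define

$$j_\mu(x;p)=\min_{y\in\mathcal B}\ J_p(y)+b(y;\mu)+\tfrac1{2\kappa}|\kappa\Pi y+p-x|^2. \tag{8}$$

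This problem is strongly convex. Its solution $S_\mu(x)$ does not depend on $p$, and it is Lipschitz in $x$, uniformly in $\mu$. With

$$\Phi_\mu(x)=x-\kappa\Pi S_\mu(x)$$

we have $\kappa\nabla_xj_\mu=\Phi_\mu(x)-p$ and $\kappa\nabla_pj_\mu=p-x$.

**Lemma 3.1.** *There are $\mu_1\in(0,\frac12]$, a bounded open set $X\subset\mathbb R^n$ and a compact set $X'\subset X$ such that the following holds for $0\le\mu\le\mu_1$.*

*(i) For $x\in X$, the point $S_\mu(x)$ is stationary for the parameter $p=\Phi_\mu(x)$. Conversely, if $y$ is stationary for some $|p|<M$, then $x=p+\kappa\Pi y$ lies in $X'$ and $y=S_\mu(x)$.*

*(ii) For $x\in X$ and $\mu>0$, the map $S_\mu(x)$ is smooth in $(x,\mu)$, and*

$$\|\partial_\mu S_\mu(x)\|\le C\mu^{-1/2},\qquad\|S_\mu(x)-S_0(x)\|\le C\sqrt\mu .$$

*Proof.* Use $(1-\mu)S_0(x)+\mu$ as a competitor in (8), and note that $b\ge-C\mu$ on $\mathcal B$. Strong convexity gives $\|S_\mu(x)-S_0(x)\|^2\le C\mu(1+|\ln\mu|)$ for bounded $x$.

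Choose $L$ with $|p+\kappa\Pi y|\le L$ for $|p|<M$ and $y\in\mathcal B$. Set

$$X=\{|x|<L+1,\ \|S_0(x)-1\|<R+1\},\qquad X'=\{|x|\le L,\ \|S_0(x)-1\|\le R+\tfrac12\}.$$

For small $\mu$ and $x\in X$, the point $S_\mu(x)$ is interior to $\mathcal B$. So (i) is the optimality condition of (8).

Smoothness follows from the implicit function theorem, applied with

$$Q:=F''(y;\mu)+\kappa\Pi^*\Pi,\qquad Q[v,v]\ge\tfrac12\|v\|^2+\int_\Omega Vv^2\,dt.$$

We have $Q\,\partial_\mu S_\mu=\partial_\mu m$ and $|\partial_\mu m|\le qm/\mu$. So (6) gives the slope bound, as in [17, Proposition 5.4]. Integration completes (ii). $\square$

In particular, every KKT point is a limit of stationary points with $\mu>0$ and bounded data. Hence it satisfies $y\in H^3$, $u\in H_0^1$ and $m\in H^{-1}$.

Wherever the derivative exists, we write $G_\mu(x)=\Pi DS_\mu(x)$. Then $D\Phi_\mu=I-\kappa G_\mu$ is a Hessian, and hence symmetric.

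For $\mu>0$ we have $DS_\mu=Q^{-1}\Pi^*$. The operators $F''$ and $D\Phi_\mu$ are the two Schur complements of one symmetric block operator with diagonal blocks $Q$ and $I$. So one is invertible, or positive definite, if and only if the other is. Moreover,

$$F''^{-1}=Q^{-1}+\kappa Q^{-1}\Pi^*(D\Phi_\mu)^{-1}\Pi Q^{-1},\qquad(D\Phi_\mu)^{-1}=I+\kappa\Pi F''^{-1}\Pi^*. \tag{9}$$

**Lemma 3.2.** *Let $x_*\in X$, $p=\Phi_0(x_*)$ and $y_*=S_0(x_*)$. If $y_*$ is a local minimizer of $J_p$ on $\{y\ge0\}$, then $x_*$ is a local minimizer of $j_0(\cdot;p)$. If $j_0(\cdot;p)$ grows quadratically at $x_*$, then*

$$J_p(y)\ge J_p(y_*)+c\|y-y_*\|^2\quad\text{for feasible }y\text{ near }y_*. \tag{10}$$

*Proof.* We have $j_0(x;p)\ge J_p(S_0(x))$, with equality at $x_*$. This proves the first claim.

For feasible $y$ near $y_*$ and $x=p+\kappa\Pi y$, strong convexity gives $J_p(y)\ge j_0(x;p)+\frac14\|y-S_0(x)\|^2$. Since $\|S_0(x)-y_*\|\le C|x-x_*|$, the second claim follows. $\square$

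## 4 Fine Properties of the Contact Set

Capacity means $H^1$-capacity. A *polar* set has capacity zero, and *q.e.* means outside a polar set. We use precise representatives and the following facts from [1].

- For $g\in H^1$, q.e. point is a Lebesgue point in the $L_4$ sense, and $g$ is quasi-continuous. Convergence in $H^1$ implies convergence q.e. of a subsequence. By Morrey's inequality, functions in $H^2$ are therefore classically differentiable q.e.
- A nonnegative measure in $H^{-1}$ does not charge polar sets, and it acts on $H_0^1$ by integration.
- Sets of finite $(d-2)$-dimensional Hausdorff measure are polar. For a finite measure $\nu$ we have $\int_0^1\nu(B_r(t))r^{1-d}\,dr<\infty$ for q.e. $t$.
- *Hedberg's theorem* [1, Theorem 9.1.3]. Suppose $v\in H^2$ vanishes on a compact set $\Sigma$ and $\nabla v=0$ q.e. on $\Sigma$. Then $v$ is an $H^2$-limit of functions that vanish near $\Sigma$.

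We write $\rho_r$ for a standard radial mollifier and $\mathcal M$ for the Hardy–Littlewood maximal operator.

In this section $y$ is a KKT point with multiplier $m$. We put $A=\nabla^2y\in H^1$ and $w=\Delta y$. In (4) we have $f\in L_6$, and $W^{2,6}\subset C^{1,1/2}$. Therefore

$$w=c_0-e-U,\qquad c_0\in C^{1,1/2}(\overline\Omega),\qquad U=(-\Delta)^{-1}m\ge0. \tag{11}$$

In particular $w\le C$. So for small $r$,

$$\operatorname{avg}_{B_r(t)}y\le Cr^2\qquad(t\in Z). \tag{12}$$

**Lemma 4.1.** *Quasi-everywhere on $Z$, the matrix $A$ is positive semidefinite and has rank at most one. If $v\in H$ vanishes on a compact set $\Sigma\subset Z$, then $A\nabla v=w\nabla v$ q.e. on $\Sigma$.*

*Proof.* Let two $H^2$-functions vanish on $\Sigma$. Consider a point of $\Sigma$ at which both are differentiable with independent gradients. There the tangent cone of $\Sigma$ lies in a subspace of dimension $d-2$. The set of such points is covered by countably many Lipschitz graphs of dimension $d-2$, so it is polar.

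Hence the two gradients are linearly dependent q.e. on $\Sigma$. Apply this to pairs among $\partial_1y,\dots,\partial_dy$ and $v$, and note that $y$ is minimal on $Z$. $\square$

We define the curvature form and its domain by

$$\sigma(v,z)=\int_{\{w>0\}}\frac{\nabla v\cdot\nabla z}{w}\,dm,$$

$$D=\{v\in H:\ v=0\text{ on }\operatorname{supp}m,\ \ \nabla v=0\ m\text{-a.e. on }\{w=0\},\ \ \sigma(v,v)<\infty\}.$$

By Fatou's lemma, $D$ is a Hilbert space with squared norm $\|v\|^2+\sigma(v,v)$.

For $\xi\in C_c^\infty(\Omega)^d$, the function $\xi\cdot\nabla y$ vanishes on $Z$ and has gradient $A\xi$ q.e. there. By Lemma 4.1 it belongs to $D$, and

$$\sigma(v,\xi\cdot\nabla y)=\int\xi\cdot\nabla v\,dm=\langle m,\operatorname{div}(v\xi)\rangle\qquad(v\in D). \tag{13}$$

On $Z\cap\{w=0\}$, the gradient of an element of $D$ vanishes $m$-almost everywhere. We shall need it to vanish quasi-everywhere. The next lemma shows that this can fail only where $y$ is very flat.

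**Lemma 4.2.** *Let $\beta=1$, or let $\beta=5/4$ and $e\in C^{1,1/4}$. Let $v\in D$. Then q.e. point $t_0\in Z$ with $w(t_0)=0$ and $\nabla v(t_0)\ne0$ satisfies*

$$\operatorname{avg}_{B_r(t_0)}y=O(r^{2+\beta}),\qquad m(B_r(t_0))=o(r^{d-2+\beta}). \tag{14}$$

*Proof.* Put $g=\nabla v$ and consider the finite measure

$$\nu=1_{\{w>0\}}|g|^2w^{-1}m+|\nabla g|^2\,dt .$$

We may assume that $t_0=0$ is a Lebesgue point of $w$ and $g$, and that $\int_0^1\nu(B_r)r^{1-d}\,dr<\infty$.

Let $\ell$ be the affine Taylor polynomial of $c_0-e$ at $0$, and let $W=\ell-U$. Then $\Delta W=m$, and $|w-W|\le Cr^\beta$ on $B_r$. The means of $W$ tend to zero as $r\to0$. So the mean of $W$ over $\partial B_r$ is a constant multiple of

$$I(r)=\int_0^rm(B_s)s^{1-d}\,ds .$$

Since $y(0)=0$ and $\Delta y=w$, it follows that

$$\operatorname{avg}_{B_r}y\le Cr^2(I(r)+r^\beta). \tag{15}$$

By subharmonicity, $W\le W*\rho_r\le y*\Delta\rho_r+Cr^\beta$ on $B_{2r}$. Using $y\ge0$ and (15), we find that $W$, $w$ and $|w-W|$ are bounded above on $B_{2r}$ by

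$$\Lambda=C(I(3r)+r^\beta).$$

The function $P=2\Lambda-W$ satisfies $P\ge\Lambda$ and $-\Delta P=m$ on $B_{2r}$. Since $w\ge0$ holds $m$-a.e., so does $P\le3\Lambda$. Testing with $\zeta^2/P$ for smooth $\zeta$ gives $\int\zeta^2P^{-1}\,dm\le\int|\nabla\zeta|^2\,dt$. By density,

$$\int\zeta^2\,dm\le3\Lambda\int|\nabla\zeta|^2\,dt\qquad(\zeta\in H_0^1(B_{2r})).$$

Let $g_r=\operatorname{avg}_{B_{2r}}g$. We apply the last inequality to a cutoff of $g-g_r$ and use Poincaré's inequality. Together with $\int_{B_r}|g|^2\,dm\le\Lambda\nu(B_r)$ this yields

$$|g_r|^2\,m(B_r)\le2\int_{B_r}|g|^2+|g-g_r|^2\,dm\le C\Lambda\,\nu(B_{2r}).$$

Now $g_r\to g(0)\ne0$. Multiplying by $r^{1-d}$ and integrating, we obtain

$$I(r)\le\varepsilon(r)\,(I(3r)+r^\beta),\qquad\varepsilon(r)=C\int_0^r\nu(B_{2s})s^{1-d}\,ds\to0 .$$

Iteration shows first that $I(r)r^{-\beta}$ is bounded, and then that it tends to zero. With (15) and $m(B_r)\le Cr^{d-2}I(2r)$ we arrive at (14). $\square$

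Such flatness can be ruled out by a small change of the source. Put

$$\Gamma(t)=\cos t_1+\cos t_2+\sin(t_1+t_2),\qquad r_k=2^{-k^2},\qquad\Psi(t)=\sum_{k\ge1}r_k^{13/4}\,\Gamma(t/r_k).$$

Then $\Psi\in C^{3,1/4}$. The derivatives $\partial_1^2\partial_2\Gamma$, $\partial_1^3\Gamma$ and $\partial_2^3\Gamma$ have no common zero, since this would require $\cos(t_1+t_2)=\sin t_1=\sin t_2=0$.

We call $e$ *oscillating* if $e=e_0-s\Delta\Psi$ with $e_0\in C^2(\overline\Omega)$ and $s\ne0$. Oscillating sources are dense in $C^1(\overline\Omega)$.

**Lemma 4.3.** *If $e$ is oscillating, then every $v\in D$ satisfies $\nabla v=0$ q.e. on $Z\cap\{w=0\}$.*

*Proof.* We show that (14) with $\beta=5/4$ holds at no point $t_0\in Z$. Suppose it does. Let $\Psi_0$ be $\Psi$ minus its cubic Taylor polynomial at $t_0$. We rescale functions by

$$a(t)\mapsto r_k^{-13/4}a(t_0+r_kt),$$

along a subsequence on which $t_0/r_k$ converges modulo $2\pi$ to some $t_\infty$.

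The cubic Taylor remainders of $\Gamma$ are bounded by $C\min(|t|^3,|t|^4)$. So the rescaled $i$-th term of $\Psi_0$ is bounded by $C(r_k/r_i)^{3/4}|t|^4$ for $i<k$, and by $C(r_i/r_k)^{1/4}|t|^3$ for $i>k$. Hence the rescalings of $\Psi_0$ converge locally uniformly to

$$\Gamma_\infty(t)=\Gamma(t_\infty+t)-T(t),$$

where $T$ is the cubic Taylor polynomial of $\Gamma(t_\infty+\cdot)$ at $0$. By (14), a subsequence of the rescalings of $y$ converges to a measure $Y\ge0$ with $Y(B_r)\le Cr^{d+13/4}$ for all $r>0$.

By (11) we have $\Delta^2(y-s\Psi_0)=m+\Delta(c_0-e_0)$. After rescaling, the right hand side tends to zero in distributions, because of (14) and $c_0-e_0\in C^{1,1/2}$. So $Y-s\Gamma_\infty$ is biharmonic on $\mathbb R^d$, and its $L_1(B_r)$-norm is at most $Cr^{d+13/4}$ for all $r$.

Large $r$ show that it is a polynomial of degree at most three. Small $r$ show that this polynomial is zero. Thus $s\Gamma_\infty\ge0$. This is impossible, since $\Gamma$ is bounded and $T$ has a nonzero cubic part. $\square$

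For a compact set $\Sigma$ with $\operatorname{supp}m\subset\Sigma\subset Z$ we put

$$D_\Sigma=\{v\in D:\ v=0\text{ on }\Sigma,\ \ \nabla v=0\text{ q.e. on }\Sigma\cap\{w=0\}\},$$

$$\mathcal C_\Sigma=\{\xi\cdot\nabla y+\eta:\ \xi\in C_c^\infty(\Omega)^d,\ \ \eta\in H\text{ vanishes near }\Sigma\}.$$

**Lemma 4.4.** *The space $\mathcal C_\Sigma$ is dense in $D_\Sigma$ with respect to the norm of $D$.*

*Proof.* We may assume $\Sigma\ne\emptyset$. We extend all functions to $\mathbb R^d$ and write $\overline{\mathcal C}$ for the closure of $\mathcal C_\Sigma$ in $D$. We shall use the following principle.

(∗) *Let $z\in H$ vanish on $\Sigma$. If $z_i\in\overline{\mathcal C}$ is bounded in $D$ and $\nabla z_i\to\nabla z$ q.e. on $\Sigma$, then $z\in\overline{\mathcal C}$.*

Indeed, by Mazur's lemma, convex combinations of tails of the sequence converge to some $\tilde z\in\overline{\mathcal C}$. Hedberg's theorem then applies to $z-\tilde z$.

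*Step 1: multiplying the gradient on $\Sigma$.* For $\varepsilon\ge0$ let $\delta(t)$ be a regularized distance [22, Chapter VI] from $(t,\varepsilon)$ to $\Sigma\times\{0\}$ in $\mathbb R^{d+1}$. We scale it so that the ball $B=B_{\delta(t)}(t)$ meets $\Sigma$. For $\chi\in H^1\cap L_\infty$ put

$$\bar\chi(t)=(\chi*\rho_{\delta(t)})(t),\qquad o_\chi(t)=\inf_{a\in\mathbb R}\operatorname{avg}_B|\chi-a| .$$

For $\varepsilon>0$ the function $\bar\chi$ is smooth, and $|\nabla^i\bar\chi|\le C\delta^{-i}o_\chi$ for $i=1,2$.

Let $z\in H$ vanish on $\Sigma$. Put $g=\nabla z$ and $g^\sharp=(\mathcal M|\nabla g|^{12/7})^{7/12}\in L_2$, and let $\bar g$ be the corresponding average of $g$. The inequalities of Morrey and Sobolev–Poincaré on $B$ give $|z|/\delta+|g|\le C(|\bar g|+\delta g^\sharp)$ a.e. Hence

$$|\nabla^2(\bar\chi z)|\le C\|\chi\|_{L_\infty}g^\sharp+C|\bar g|\,o_\chi/\delta. \tag{16}$$

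Suppose that the last term stays bounded in $L_2(\Omega)$ as $\varepsilon\to0$. Then $\bar\chi z$ converges weakly in $H$ to a function $\chi\diamond z$. This function vanishes on $\Sigma$, and elsewhere it equals $\bar\chi z$ with $\varepsilon=0$. We claim that

$$\nabla(\chi\diamond z)=\chi\nabla z\quad\text{q.e. on }\Sigma. \tag{17}$$

Let $t_0\in\Sigma$ be a Lebesgue point of $\chi$ at which $z$ is differentiable, and let $\gamma>0$. Where $\operatorname{dist}(t,\Sigma)\ge\gamma|t-t_0|$, we have $\bar\chi(t)\to\chi(t_0)$ as $t\to t_0$. Elsewhere $|z(t)|\le(C\gamma+o(1))|t-t_0|$. So $\chi\diamond z-\chi(t_0)z=o(|t-t_0|)$, which proves (17).

*Step 2: bounded fields.* Let $z\in H$ vanish on $\Sigma$, with $\nabla z=A\xi$ q.e. on $\Sigma$ for some $\xi\in(H^1\cap L_\infty)^d$. We show that $z\in\overline{\mathcal C}$.

Take uniformly bounded smooth fields $\xi^l$ that converge to $\xi$ in $H^1$ and q.e. Take $\zeta\in C_c^\infty(\Omega)$ equal to one near $Z$. For the functions $\zeta\partial_iy$, the averages $\bar g$ are bounded, by (12) and two integrations by parts. So the last term of (16) is at most $C\mathcal M|\nabla\xi^l|$.

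It follows that $z_l=\sum_i\xi_i^l\diamond(\zeta\partial_iy)$ is bounded in $H$. By (17) its gradient on $\Sigma$ is $A\xi^l$, so it is also bounded in $D$. This is the gradient of $\zeta\xi^l\cdot\nabla y$ on $\Sigma$, so (∗) gives $z_l\in\overline{\mathcal C}$. A second use of (∗) gives $z\in\overline{\mathcal C}$.

*Step 3: truncation.* Let $v\in D_\Sigma$ and $g=\nabla v$. For $i\ge2$ choose $\Theta_i:\mathbb R^d\to[0,1]$ that equals one for $2/i\le|a|\le i$, vanishes unless $1/i<|a|<2i$, and satisfies $|\nabla\Theta_i(a)|\le C/|a|$. Then

$$|a|\,|\Theta_i(a')-\Theta_i(a)|\le C|a'-a| .$$

As $\gamma\downarrow0$, the sets $\Sigma\cap\{|g|\ge1/i\}\cap\{w\le\gamma\}$ decrease to a polar set. By quasi-continuity and compactness of $\Sigma$, their capacities tend to zero. So there are $\gamma_i>0$ and $0\le\zeta_i\le1$ with $\|\zeta_i\|_{H^1}\le2^{-i}$, such that $\zeta_i=1$ q.e. on this set for $\gamma=\gamma_i$.

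Put $\chi_i=\Theta_i(g)(1-\zeta_i)$. Comparing with the constant $\Theta_i(\bar g)(1-\bar\zeta_i)$, we find

$$|\bar g|\,o_{\chi_i}/\delta\le C\mathcal M|\nabla g|+Ci\,\mathcal M|\nabla\zeta_i| .$$

By (16) and (17), the functions $v_i=\chi_i\diamond v$ are bounded in $D$. Moreover $\nabla v_i=\chi_ig\to g$ q.e. on $\Sigma$.

By Lemma 4.1 we have $\chi_ig=A\xi$ q.e. on $\Sigma$, where $\xi=\chi_ig/\max(w,\gamma_i)$ lies in $(H^1\cap L_\infty)^d$. So Step 2 gives $v_i\in\overline{\mathcal C}$, and (∗) gives $v\in\overline{\mathcal C}$. $\square$

## 5 Limits of Barrier Hessians

Let $x\in X$ and $y=S_0(x)$. This is a KKT point for $p=\Phi_0(x)$. An *approximating sequence* consists of stationary points $y_k\to y$ in $H^2$, for parameters $0<\mu_k\to0$ and for data that converge to $(y_d^p,e)$ in $C\times C^1$.

For such a sequence, $y_k\rightharpoonup y$ in $H^3$ and $m_k\to m$ weakly as measures. Also $V_k\to0$ uniformly outside each neighbourhood of $Z$. Let $Q_k=F''(y_k;\mu_k)+\kappa\Pi^*\Pi$, formed with the $k$-th data, and let $G_k=\Pi Q_k^{-1}\Pi^*$. The operators $Q_k$ are uniformly coercive for large $k$.

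On $D$ we define

$$Q_0[v,z]=J''(y)[v,z]+\kappa\,\Pi v\cdot\Pi z+\sigma(v,z).$$

For a subspace $E\subset D$ and $h\in\mathbb R^n$ we put $\gamma_E(h)=\sup_{v\in E}\,(2h\cdot\Pi v-Q_0[v,v])$.

**Proposition 5.1.** *Every approximating sequence satisfies*

$$\gamma_{D_Z}(h)\le\liminf h\cdot G_kh\le\limsup h\cdot G_kh\le\gamma_D(h).$$

*Every weak limit point of $Q_k^{-1}\Pi^*h$ lies in the set*

$$\mathcal K_h=\{v\in D:\ Q_0[v,v]\le h\cdot\Pi v,\ \ Q_0[v,\xi\cdot\nabla y]=h\cdot\Pi(\xi\cdot\nabla y)\ \ \forall\xi\in C_c^\infty(\Omega)^d\}.$$

*Proof.* The lower order terms in (2) converge along weakly convergent sequences in $H$. So we concentrate on the forms $a_k(v,z)=(\Delta v,\Delta z)+(V_kv,z)$.

Let $v_k\rightharpoonup v$ in $H$, and put $z_k=\xi\cdot\nabla y_k$ and $z=\xi\cdot\nabla y$. We claim that

$$a_k(v_k,z_k)\to(\Delta v,\Delta z)+\langle m,\operatorname{div}(v\xi)\rangle. \tag{18}$$

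By (3) and (4),

$$(V_kv_k,z_k)=(m_k,\operatorname{div}(v_k\xi))=(\nabla u_k,\nabla\operatorname{div}(v_k\xi))-(f_k,\operatorname{div}(v_k\xi)).$$

With $w_k=\Delta y_k$, the sum $u_k+w_k$ converges strongly in $H^1$. So the only part of $a_k(v_k,z_k)$ in which both factors converge merely weakly is

$$\sum_{i,l}\int\xi_l\,(\partial_lw_k\,\partial_{ii}v_k-\partial_iw_k\,\partial_{il}v_k)\,dt=\int w_k\Big(\sum_{i,l}\partial_i\xi_l\,\partial_{il}v_k-\operatorname{div}\xi\,\Delta v_k\Big)\,dt .$$

The right hand side passes to the limit, because $w_k\to w$ in $L_2$. This proves (18).

Now let $\eta\in H$ vanish near $Z$. By (18) and (13),

$$Q_k[z_k+\eta,z_k+\eta]\to Q_0[z+\eta,z+\eta].$$

Since $h\cdot G_kh=\max_v\,(2h\cdot\Pi v-Q_k[v,v])$, the first inequality of the proposition follows from Lemma 4.4.

Next let $v_k=Q_k^{-1}\Pi^*h$, and pass to a subsequence with $v_k\rightharpoonup v$. Then $(V_kv_k,v_k)$ is bounded, so (6) shows that $v=0$ on $\operatorname{supp}m$. Weak lower semicontinuity gives

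$$\liminf a_k(v_k-z_k,v_k-z_k)\ge\|v-z\|^2 .$$

We expand the left side using (18), and use $\xi\cdot A\xi\le w|\xi|^2$. The result is

$$\liminf a_k(v_k,v_k)\ge\|v\|^2+\int(2\xi\cdot\nabla v-w|\xi|^2)\,dm .$$

By approximation this holds for all bounded Borel fields $\xi$. Taking the supremum, we get $v\in D$ and $\liminf Q_k[v_k,v_k]\ge Q_0[v,v]$.

Since $Q_k[v_k,v_k]=h\cdot\Pi v_k$, this and (18) give $v\in\mathcal K_h$. Finally,

$$h\cdot G_kh\to h\cdot\Pi v\le2h\cdot\Pi v-Q_0[v,v]\le\gamma_D(h).\qquad\square$$

We now compare these limits with the derivative of $S_0$.

**Lemma 5.2.** *Suppose that $\tau\mapsto S_0(x+\tau h)$ has the two-sided derivative $v$ at $\tau=0$. Then $v\in\mathcal K_h$ and $v=0$ on $Z$. Moreover, $Q_0[v,z]=h\cdot\Pi z$ for all $z\in\mathcal C_{\operatorname{supp}m}$.*

*Proof.* The set $\mathcal K_h$ is nonempty and convex. It is closed in $H$ by Fatou's lemma and (13).

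Let $\lambda\in H^*$ and $\varepsilon>0$. By Proposition 5.1,

$$\lambda\big(DS_\mu(x+\tau h)h\big)\le\sup_{\mathcal K_h}\lambda+\varepsilon\quad\text{for small }|\tau|\text{ and }\mu .$$

We integrate in $\tau$, let $\mu\to0$, and differentiate at $\tau=0$. This gives $\lambda(v)\le\sup_{\mathcal K_h}\lambda+\varepsilon$. Hence $v\in\mathcal K_h$ by separation.

Since $S_0(x+\tau h)\ge0$ for both signs of $\tau$, we have $v=0$ on $Z$.

The multiplier $m_\tau$ of $S_0(x+\tau h)$ has the derivative $J''(y)v+\kappa\Pi^*\Pi v-\Pi^*h$ at $\tau=0$. Let $\eta\in H$ vanish near $\operatorname{supp}m$. Choose $0\le\eta_0\in C_c^\infty(\Omega\setminus\operatorname{supp}m)$ with $\eta_0\ge|\eta|$ near $Z$. The function $\langle m_\tau,\eta_0\rangle$ is nonnegative and vanishes at $\tau=0$. Thus

$$|\langle m_\tau,\eta\rangle|\le\langle m_\tau,\eta_0\rangle=o(\tau),$$

which means $Q_0[v,\eta]=h\cdot\Pi\eta$. Together with $v\in\mathcal K_h$ this proves the last claim. $\square$

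It remains to deal with the flat points of Lemma 4.2. Along a Lipschitz family, a flat zero that is being tilted can exist only for a very short time. The next lemma makes this precise.

**Lemma 5.3.** *Let $\tau\mapsto y_\tau\in H^2(\Omega)$ be Lipschitz on a bounded interval, with $y_\tau\ge0$. Then for almost every $\tau$ the set*

$$\{t\in\Omega:\ \operatorname{avg}_{B_r(t)}y_\tau=O(r^3),\ \ \nabla\dot y_\tau(t)\ne0\}$$

*is polar.*

*Proof.* Extend $y_\tau$ to $\mathbb R^d$ by a linear extension operator, and put $a(\tau,t,r)=(\nabla y_\tau*\rho_r)(t)$. We first show that, for a.e. $\tau$ and q.e. $t$,

$$\frac{a(\tau',t,r)-a(\tau,t,r)}{\tau'-\tau}\to\nabla\dot y_\tau(t)\quad\text{as }(\tau',r)\to(\tau,0). \tag{19}$$

For $g\in L_2(\mathbb R;H^1)$ let

$$g^*(\tau,t)=\sup_{\tau',\,r}\Big|\frac1{\tau'-\tau}\int_\tau^{\tau'}(g_s*\rho_r)(t)\,ds\Big| .$$

The supremum may be taken over a countable family. Each member of the family is bounded by $C\mathcal M_\tau\mathcal M_t|g|$, and its $t$-gradient by $C\mathcal M_\tau\mathcal M_t|\nabla g|$. The same holds for finite maxima. Hence $\|g^*\|_{L_2(H^1)}\le C\|g\|_{L_2(H^1)}$. The superlevel sets of $g^*(\tau,\cdot)$ are open, so

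$$\operatorname{cap}\{g^*(\tau,\cdot)>\lambda\}\le\lambda^{-2}\|g^*(\tau,\cdot)\|_{H^1}^2 .$$

Take $g=\nabla\dot y$, extended by zero, and smooth $g_i$ with $\|g-g_i\|_{L_2(H^1)}^2\le8^{-i}$. For a.e. $\tau$, the capacities of the sets $\{(g-g_i)^*(\tau,\cdot)>2^{-i}\}$ are summable. So q.e. $t$ lies in only finitely many of them.

At such a point the limit in (19) exists, because the corresponding limit exists for each $g_i$. Its value is found by letting first $\tau'\to\tau$ and then $r\to0$. This proves (19).

For $L\in\mathbb N$ let $E_L$ be the set of pairs $(\tau,t)$ with $\operatorname{dist}(t,\partial\Omega)>2/L$ such that

$$\operatorname{avg}_{B_r(t)}y_\tau\le Lr^3,\qquad|a(\tau',t,r)-a(\tau,t,r)|\ge|\tau'-\tau|/L$$

whenever $r\le2/L$ and $|\tau'-\tau|\le1/L$. By (19), it suffices to show that almost every $\tau$-slice of each $E_L$ is polar.

Restrict $\tau$ to an interval of length $1/L$. Let $(\tau,t)$ and $(\tau',t')$ belong to $E_L$, with $|t-t'|\le r\le1/L$. Integration by parts and nonnegativity bound both $|a(\tau,t,r)|$ and $|a(\tau',t,r)|$ by $CLr^2$. Therefore

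$$|\tau-\tau'|\le CL^2r^2 .$$

Cover $\Omega$ by $O(r^{-d})$ cubes of diameter $r$. The values of $\tau$ whose slice meets a given cube lie in an interval of length $O(r^2)$. Let $N_r(\tau)$ count those intervals that contain $\tau$. Then $\int r^{d-2}N_r\,d\tau$ is bounded as $r\to0$.

By Fatou's lemma, $\liminf r^{d-2}N_r(\tau)<\infty$ along $r=2^{-i}$ for a.e. $\tau$. For these $\tau$ the slice has finite $(d-2)$-dimensional measure, so it is polar. $\square$

**Theorem 5.4.**

*(i) For almost every $x\in X$, the map $S_0$ is differentiable at $x$ and*

$$\liminf_{x'\to x,\ \mu\downarrow0}h\cdot G_\mu(x')h\ \ge\ h\cdot G_0(x)h\qquad\text{for all }h\in\mathbb R^n. \tag{20}$$

*(ii) If $e$ is oscillating and $S_0$ is differentiable at $x\in X$, then $G_k\to G_0(x)$ for every approximating sequence.*

*Proof.* (i) Differentiability a.e. is Rademacher's theorem for maps into a Hilbert space.

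Fix $h\in\mathbb Q^n\setminus\{0\}$ and a line segment in $X$ with direction $h$. At almost every point of the segment, the derivative $v=\partial_hS_0$ exists. By Lemma 5.2 it lies in $\mathcal K_h$ and vanishes on $Z$.

By Lemma 4.2 with $\beta=1$ and Lemma 5.3, the set $Z\cap\{w=0\}\cap\{\nabla v\ne0\}$ is polar at almost every point of the segment. At such a point $v\in D_Z$, and so

$$\gamma_{D_Z}(h)\ge2h\cdot\Pi v-Q_0[v,v]\ge h\cdot\Pi v .$$

By Proposition 5.1, the left side of (20) is at least $h\cdot\Pi v$.

Both sides of (20) are Borel functions of $x$. So Fubini's theorem gives (20) a.e. for each rational $h$. The matrices $G_\mu$ are uniformly bounded, so (20) extends to all $h$.

(ii) Let $v=DS_0(x)h$. Lemmas 4.3 and 5.2 give $v\in D_Z$ and $D_{\operatorname{supp}m}=D$. By Lemmas 5.2 and 4.4, we have $Q_0[v,z]=h\cdot\Pi z$ for all $z\in D$. So $v$ attains both suprema, and

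$$\gamma_{D_Z}(h)=\gamma_D(h)=h\cdot G_0(x)h .$$

Proposition 5.1 and symmetry complete the proof. $\square$

## 6 Global Convergence and Path-Following

We can now prove the main theorems. Assumption 2.1 is in force. In Theorem 6.1, Corollary 6.2 and Theorem 6.3, the data $(y_d,e)$ and $M>0$ are arbitrary, and $\kappa$ and $n\ge n_0$ are chosen as in (7). The functional $F$ is formed with the desired state $y_d^p$. Constants may depend on the data and on $p$.

**Theorem 6.1 (Generic Structure).** *For almost every $p\in\mathbb R^n$ with $|p|<M$, problem (1) with desired state $y_d^p$ has the following properties.*

*(i) There are finitely many KKT points $y^1,\dots,y^N$, and their objective values are distinct. Every local minimizer satisfies the quadratic growth condition (10).*

*(ii) For small $\mu>0$, every stationary point $y$ of $F(\cdot;\mu)$ satisfies $\|y-y^i\|\le C\sqrt\mu$ for some $i$.*

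*(iii) If this $y^i$ is not a local minimizer, then $F''(y;\mu)[v,v]\le-c\|v\|^2$ for some $v\ne0$, with $c>0$ independent of $\mu$ and $y$.*

*Proof.* The Lipschitz map $\Phi_0$ sends null sets to null sets. By the area formula, it also sends the set where $D\Phi_0$ is singular to a null set. So for almost every $p$, each solution $x\in X$ of $\Phi_0(x)=p$ satisfies Theorem 5.4(i) and has an invertible derivative $D\Phi_0(x)$.

These solutions are isolated and lie in the compact set $X'$. Hence there are finitely many of them, $x^1,\dots,x^N$, and

$$|\Phi_0(x)-p|\ge c\min_i|x-x^i|\qquad(x\in X').$$

By Lemma 3.1 the KKT points are $y^i=S_0(x^i)$.

A stationary point for small $\mu>0$ has the form $S_\mu(x)$ with $x\in X'$ and $\Phi_\mu(x)=p$. Then $|\Phi_0(x)-p|\le C\sqrt\mu$, and (ii) follows.

If $D\Phi_0(x^i)$ is positive definite, Lemma 3.2 gives (10). Otherwise it has a negative eigenvalue, and by the same lemma $y^i$ is not a local minimizer.

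In the second case there is a unit vector $h$ with $\kappa h\cdot G_0(x^i)h>1$. By (20), the number $\gamma=h\cdot G_\mu(x)h$ satisfies $\kappa\gamma\ge1+c$ for $(x,\mu)$ near $(x^i,0)$. The function $v=Q^{-1}\Pi^*h$ is bounded in $H$, with $Q[v,v]=\gamma$ and $|\Pi v|\ge\gamma$. So

$$F''(y;\mu)[v,v]=\gamma-\kappa|\Pi v|^2\le\gamma(1-\kappa\gamma)\le-c/\kappa .$$

This proves (iii).

It remains to separate the objective values. The set where $D\Phi_0$ exists and is invertible is covered by countably many Borel sets on which $\Phi_0$ has a Lipschitz inverse $p\mapsto x_l(p)$ [10, 3.2.2]. The corresponding objective values are $c_l(p)=j_0(x_l(p);p)$. Since $\nabla_xj_0$ vanishes at $x_l(p)$, they satisfy

$$c_l(p')-c_l(p)=\kappa^{-1}(p-x_l(p))\cdot(p'-p)+O(|p'-p|^2).$$

Hence $x_l=x_{l'}$ at every density point of the set $\{c_l=c_{l'}\}$. So distinct KKT points have equal values only for a null set of $p$. $\square$

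**Corollary 6.2 (Convergence to a Local Minimizer).** *Let $p$ be as in Theorem 6.1, let $1\ge\mu_k\downarrow0$, and let $\varepsilon_k\to0$. Let $y_k$ be stationary for $\mu_k$, with*

$$F''(y_k;\mu_k)[v,v]\ge-\varep_k\|v\|^2\ \ \forall v\in H,\qquad F(y_{k+1};\mu_{k+1})\le F(y_k;\mu_{k+1}).$$

*Then the whole sequence converges to a local minimizer $(y_*,u_*)$ with quadratic growth, and*

$$\|y_k-y_*\|_{H^2}+\|u_k-u_*\|_{L_2}\le C\sqrt{\mu_k}\qquad\text{for large }k.$$

*Proof.* On bounded sets, $\partial_\mu b\ge-\int\ln y\,dt\ge-C$. So $F(y_k;\mu_k)+C\mu_k$ is nonincreasing. By Proposition 2.3 we have $b(y_k;\mu_k)\to0$. Hence $J_p(y_k)$ converges.

By Theorem 6.1(ii) and (iii), each $y_k$ with large $k$ lies within $C\sqrt{\mu_k}$ of a local minimizer. These minimizers have distinct values, so it is eventually always the same one. $\square$

The corollary covers the classical barrier method, in which each subproblem is minimized locally by descent from the previous iterate. The starting point is arbitrary.

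A KKT point can also be reached by continuation alone. Choose a smooth function $\theta:[0,1]\to[0,\kappa]$ with $\theta=0$ on $[0,\frac12]$ and $\theta(1)=\kappa$. Consider the homotopy

$$F'(y;\mu)+\theta(\mu)(y-1)=0,\qquad0<\mu\le1. \tag{21}$$

**Theorem 6.3 (Global Homotopy).** *For almost every $|p|<M$, the solutions $(y,\mu)$ of (21) form a smooth one-dimensional manifold of finite total length in $H^2\times\mathbb R$. There is exactly one solution with $\mu=1$. Along the curve that starts there, $\mu\to0$ and $y$ converges to a KKT point, with error $O(\sqrt\mu)$.*

*Proof.* The new term adds $\theta\|y-1\|_{L_2}^2\ge0$ to the left side of (5), and a bounded function to $f$. So Proposition 2.3 holds with the same $R$. In particular, the solutions with $\mu\ge\varepsilon$ form a compact set for each $\varepsilon>0$.

For $\mu=1$, a solution is obtained by minimizing $F(\cdot;1)+\frac\kappa2\|y-1\|_{L_2}^2$. Minimizing sequences are bounded by the comparison argument in Proposition 2.3. By (7) the solution is unique and nondegenerate.

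The $y$-derivative of (21) becomes invertible when $\kappa\Pi^*\Pi$ is added, and the $p$-derivative is $-\Pi^*$. Hence the solutions $(y,\mu,p)$ form a smooth manifold of dimension $n+1$. By Sard's theorem, almost every $p$-section is a smooth one-dimensional manifold with exactly one boundary point.

The component containing this point is a half-line. It leaves every compact set, so $\mu\to0$ along it. Theorem 6.1(ii) and connectedness give convergence and the rate.

To bound the length, it suffices to consider $\mu<\mu_1$. There the solutions correspond to the level set $\mathcal L_p$ of the map $(x,\mu)\mapsto\Phi_\mu(x)$ on $X\times(0,\mu_1)$. By Lemma 3.1, the line element is at most $C(|dx|+\mu^{-1/2}|d\mu|)$.

The signed $n\times n$ minors of the derivative of this map form a tangent vector to $\mathcal L_p$, whose norm is the coarea factor. Its $x$-components are $O(\mu^{-1/2})$, and its $\mu$-component is $O(1)$. So the coarea formula gives

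$$\int_{\mathbb R^n}\int_{\mathcal L_p}\big(|dx|+\mu^{-1/2}|d\mu|\big)\,dp\le C\int_X\int_0^{\mu_1}\mu^{-1/2}\,d\mu\,dx<\infty .\qquad\square$$

So far we have not excluded turning points that accumulate at $\mu=0$. This becomes possible if the source is perturbed as well.

**Definition 6.4.** The data $(y_d,e)$ are *regular* if there are $\delta,C>0$ with the following property. For all data within distance $\delta$ in $C\times C^1$, all $0<\mu<\delta$ and all corresponding stationary points $y$, the operator $F''(y;\mu):H\to H^*$ has an inverse of norm at most $C$.

**Theorem 6.5 (Central Paths).** *Regular data form an open and dense subset of $C(\overline\Omega)\times C^1(\overline\Omega)$. More precisely, if $e$ is oscillating and $n\ge n_0$, then $(y_d^p,e)$ is regular for almost every $|p|<M$.*

*For regular data there are finitely many KKT points $y^1,\dots,y^N$. For small $\mu>0$ there are exactly $N$ stationary points. They form smooth paths $y^i(\mu)$ with*

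$$\Big\|\frac d{d\mu}y^i(\mu)\Big\|\le C\mu^{-1/2},\qquad\|y^i(\mu)-y^i\|\le C\sqrt\mu. \tag{22}$$

*The Hessian $F''(y^i(\mu);\mu)$ is positive definite if and only if $y^i$ is a local minimizer.*

*Proof.* Openness is immediate from the definition.

Let $e$ be oscillating. For almost every $p$, the map $S_0$ is differentiable and $D\Phi_0$ is invertible at all solutions of $\Phi_0(x)=p$ in $X$. Suppose that for such a $p$ the data are not regular.

Then there are stationary points $y_k$, with $\mu_k\to0$ and convergent data, whose Hessians are singular or have inverses with norms tending to infinity. By Proposition 2.3, a subsequence is an approximating sequence for a KKT point $S_0(x)$. Theorem 5.4(ii) gives $I-\kappa G_k\to D\Phi_0(x)$. By (9) the inverses exist and are bounded, a contradiction. This proves the second sentence of the theorem, and density follows.

Now let the data be regular. We apply Section 3 to them with $p=0$, and consider a zero $x_*\in X$ of $\Phi_0$. By regularity and (9), $D\Phi_\mu$ has a uniformly bounded inverse on a ball around $x_*$ for small $\mu>0$.

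Lifting line segments, we obtain a right inverse of $\Phi_\mu$ on a ball around $\Phi_\mu(x_*)$, which maps the centre to $x_*$. The radius of this ball and the Lipschitz constant of the right inverse are independent of $\mu$.

The right inverse is also a left inverse on a fixed small ball $B$ around $x_*$. Indeed, the set where this holds is open and closed in $B$. Thus

$$|x-x'|\le C|\Phi_\mu(x)-\Phi_\mu(x')|\qquad(x,x'\in B).$$

This inequality persists for $\mu=0$, so $x_*$ is isolated.

Since $|\Phi_\mu(x_*)|\le C\sqrt\mu$, the map $\Phi_\mu$ has exactly one zero $x(\mu)$ in $B$ for small $\mu$. The implicit function theorem and Lemma 3.1 give (22) for $S_\mu(x(\mu))$. By compactness of $X'$, there are finitely many KKT points, and there are no further stationary points for small $\mu$.

By connectedness, the inertia of $D\Phi_\mu(x)$ is constant for $x\in B$ and small $\mu>0$. If $D\Phi_\mu$ is positive definite, then $j_\mu$ is uniformly strongly convex on $B$, and so is $j_0$. By Lemma 3.2, $S_0(x_*)$ is a local minimizer.

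Conversely, let $S_0(x_*)$ be a local minimizer. Then $x_*$ is a local minimizer of $j_0$. It is strict, because it is an isolated critical point. Since $\nabla j_\mu\to\nabla j_0$ uniformly on $B$, the function $j_\mu$ has a local minimizer nearby. This must be $x(\mu)$, so $D\Phi_\mu$ is positive definite there. $\square$

For regular data, the path-following scheme of [17] therefore works without convexity. We state it for the reduced equation, with a step size rule that contains no unknown constants.

**Algorithm 6.6.**

> given $\mu_0>0$ and $y_0$
>
> for $k=0,1,\dots$
>
> $\qquad y_{k+1}:=y_k-F''(y_k;\mu_k)^{-1}F'(y_k;\mu_k)$
>
> $\qquad\mu_{k+1}:=\mu_k-\mu_k^5$

**Theorem 6.7 (Convergence of Path-Following).** *Let the data be regular and let $y^i$ be a KKT point. Suppose that $\mu_0$ is sufficiently small and that $\|y_0-y^i(\mu_0)\|\le\mu_0^{17/4}$. Then Algorithm 6.6 is well defined, its iterates are strictly feasible, $\mu_k\to0$, and*

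$$\|y_k-y^i\|_{H^2}+\|u_k-u^i\|_{L_2}\le C\sqrt{\mu_k}.$$

*Proof.* Consider the ball of radius $\mu^{17/4}$ around $y^i(\mu)$. For small $\mu$, Proposition 2.3 gives $y\ge\frac12y^i(\mu)\ge c\mu^2$ on this ball. Hence

$$\|F'''(y;\mu)\|\le C\Big(1+\int_\Omega m\,y^{-2}\,dt\Big)\le C\mu^{-4}.$$

So $F''$ has a uniformly bounded inverse on the ball, and a Newton step from any of its points leaves an error of at most $C\mu^{-4}\mu^{17/2}=C\mu^{9/2}$.

By (22), the update of $\mu$ moves the path by at most $C\mu^{9/2}$. For small $\mu$, the sum of these two terms is less than $(\mu-\mu^5)^{17/4}$. Induction and (22) finish the proof. $\square$

**Remark 6.8.** The step size rule is chosen for simplicity and is not meant to be efficient. The end point in Theorem 6.3 is not claimed to be a minimizer. For that conclusion one uses descent and second order information, as in Corollary 6.2.

## 7 Conclusion

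For a semilinear model problem with generic data, the convergence theory of rational barrier methods needs neither convexity nor a second order hypothesis. After almost every perturbation of the desired state by sufficiently many eigenfunctions, the barrier method of Corollary 6.2 finds a strict local minimizer from any starting point, with the error bound $O(\sqrt\mu)$ of [17]. For an open and dense set of data in $C\times C^1$, the barrier problems reproduce all KKT points and distinguish the minimizers among them.

We do not know whether regular data are dense when the source is fixed and smooth. For such a source, Theorems 6.1 and 6.3 give convergence, but not uniqueness of the central paths. Control constraints and contact at the boundary are not treated here.
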